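\documentclass[pra,twocolumn]{revtex4}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage{braket}
\usepackage{hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Quadratic Quantum Speedup for Training a Majority of Three Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum search lowers the number of queries needed to train a perceptron on $N$ examples from order $N$ to order $\sqrt N$.
We determine what becomes of this speedup for neural networks.
For any architecture with $K$ parameter settings, one of which fits the data, we find three networks whose majority vote fits every example, using $\tilde O(\sqrt N\log K)$ quantum queries to the data.
Known methods reach the scaling $\sqrt N$ with a number of voters that grows with $N$ or $K$.
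Our algorithm thins out the version space until two random survivors are unlikely to share a mistake.
The result is optimal in two senses.
First, the vote cannot be dispensed with: training a single network requires $\Omega(N)$ quantum queries, even with two inputs and two hidden neurons.
Second, for general model classes the query bound is tight up to powers of $\log N$ whenever $\log K\le N^{\alpha}$, for any fixed $\alpha<1/8$.
Five voters are provably faster than three, and $O(\log\log NK)$ voters attain $\tilde O(\sqrt{N\log K})$, which is optimal for classifiers of any form.
\end{abstract}

\maketitle

\section{Introduction}

Grover search~\cite{grover} finds a misclassified example in a data set of size $N$ with $O(\sqrt N)$ queries.
Since many training algorithms proceed by correcting mistakes, one may hope for a general quadratic speedup in supervised learning.

For the perceptron this hope is justified.
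Wiebe, Kapoor and Svore~\cite{wks} trained a perceptron of margin $\gamma$ with about $\sqrt N/\gamma^2$ queries, and they also introduced a quantum search through $K$ candidate hyperplanes, called version space training.
Liao, Sanders and Byrnes~\cite{lsb} proved that this search has query complexity $\Theta(\sqrt{NK})$.
The number $K$ of random candidates that is needed was later found to depend on the dimension~\cite{sun}, but methods from linear programming combine the factor $\sqrt N$ with a polynomial dependence on the dimension~\cite{sun,ag}.

Reference~\cite{lsb} proposes extending the speedup to neural networks.
A network with $W$ weights of $b$ bits has $K=2^{Wb}$ settings, so the bound $\sqrt{NK}$ is exponential in the size of the network.
A useful extension should depend on $\log K$ only.
Such bounds are known if the output may be a large committee of networks.
Salmon, Strelchuk and Gur~\cite{ssg} obtain a quadratic speedup in probably approximately correct (PAC) learning for every concept class, with a weighted vote of many hypotheses as output.
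Boosting~\cite{schapire}, which has several quantum versions~\cite{am,idw,acnw}, can be combined with Hamoudi's sampler~\cite{hamoudi} to fit the data with $O(\log N)$ voters and $\tilde O(\sqrt{N\log K})$ queries.
With three voters, the direct combination of boosting and Grover search gives only the scaling $N^{2/3}$ (Sec.~\ref{sec:idea}).
In classical PAC learning, by contrast, a line of work~\cite{simon,ahlz,rz} has shown that three voters already achieve the optimal sample complexity.
This raises the question of how much a model must be enlarged before the full quantum speedup becomes available.

In this paper, we show that a factor of three suffices for every model, and we determine the cost of training three voters.
With $\tilde O$ and $\tilde\Theta$ hiding powers of $\log N$, the worst-case query complexities are
\begin{equation}
\begin{array}{ll}
\text{one voter:}&\Theta(N),\\[2pt]
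\text{three voters:}&\tilde\Theta(\sqrt N\log K),\\[2pt]
O(\log\log NK)\text{ voters:}\quad&\tilde\Theta(\sqrt{N\log K}).
\end{array}
\end{equation}
Theorem~\ref{thm:main} gives the ranges of $K$.
Our main result is the middle line, including its lower bound.
The first line is an application of the known lower bound for surjectivity~\cite{bm}, which we realize with two hidden neurons.
All bounds count queries, and we make no claim about running time.

The remaining sections are arranged as follows:
Sec.~\ref{sec:background} defines the problem and recalls two tools;
Sec.~\ref{sec:idea} explains the idea of the algorithm;
Sec.~\ref{sec:detail} gives the algorithm and its analysis;
Sec.~\ref{sec:optimality} proves the lower bounds and states the theorem; and
Sec.~\ref{sec:conclusion} lists open questions.

\section{Background}
\label{sec:background}

Throughout, $[N]=\{0,\ldots,N-1\}$, $\log$ is to base two, and $N,K\ge2$.

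\subsection{Networks and committees}

Let $X$ be a finite set of possible inputs.
An \textit{example} is a pair $z=(\bm x,y)$ in $Z=X\times\{\pm1\}$.
A \textit{model class} $\mathcal H$ is a known set of at most $K$ classifiers $h:X\to\{\pm1\}$.
The mistakes of $h$ form the set
\begin{equation}
E_h=\{(\bm x,y)\in Z: h(\bm x)\ne y\},
\end{equation}
and $h$ \textit{fits} a collection of examples if none of them lies in $E_h$.

Any architecture with $W$ weights of $b$ bits is a model class with $\log K=Wb$, whatever its depth and activation functions.
A feedforward network of perceptrons $\operatorname{sgn}(\bm w\cdot\bm x+w_0)$ with $W$ real parameters is a model class with $\log K=O(W\log|X|)$~\cite{bh}.

A \textit{committee} is a list of $2r-1$ members of $\mathcal H$, called voters, and it classifies by majority vote.
A committee of three networks is therefore one network, consisting of three parallel copies of the architecture and one output perceptron.

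\subsection{Version space training}

\begin{problem}[\textbf{Committee training}]
\label{pro:committee}
Given examples $z_0,\ldots,z_{N-1}$, not necessarily distinct, and the promise that some $h^\star\in\mathcal H$ fits them, output with probability at least $2/3$ a committee of $2r-1$ voters that fits them.
\end{problem}

The case $r=1$ is ordinary training.
The \textit{version space} of a set of examples consists of all $h\in\mathcal H$ that fit the set.
We count calls to the data oracle
\begin{equation}
U_{\rm data}\ket{i,\zeta}=\ket{i,\zeta\oplus z_i}.
\end{equation}
Reference~\cite{lsb} uses a weaker oracle $U_f$, which only tells whether a given classifier is correct on $z_i$.
Our lower bounds hold for both oracles.
Appendix~\ref{app:oracle} explains when the upper bounds transfer to $U_f$.

Classically, Problem~\ref{pro:committee} takes $\Omega(N)$ queries for every $r$, even with $K=2$, because a single example may decide between the two classifiers.

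\subsection{Quantum sampling and the adversary bound}
\label{sec:tools}

Let $\mu$ be a distribution on $Z$.
Suppose that we can apply and invert a unitary which prepares a state whose measurement yields $z\sim\mu$.
For the uniform distribution over the data, this costs one call to $U_{\rm data}$.
Amplitude amplification~\cite[Theorem~3]{bhmt} provides a procedure $\textsc{Sample}(A)$ for every known set $A\subseteq Z$.
It returns $z\sim\mu(\cdot\,|A)$ after at most $\kappa/\sqrt{\mu(A)}$ queries in expectation, where $\kappa$ is an absolute constant.
The procedure does not need to know $\mu(A)$, and it never halts if $\mu(A)=0$.

We also use Ambainis's adversary bound~\cite{ambainis}.
Suppose that two sets of oracle inputs are to be distinguished.
Declare some pairs, one input from each set, to be partners, so that every input in the first set has at least $m_0$ partners and every input in the second has at least $m_1$.
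Let $l_{x,i}$ count the partners of $x$ that differ from it at position $i$.
If $l_{x,i}l_{x',i}\le l$ whenever partners $x,x'$ differ at $i$, then $\Omega(\sqrt{m_0m_1/l})$ queries are necessary.

\section{Quantum committee training: the basic idea}
\label{sec:idea}

This section is informal, and the later proofs do not depend on it.
Write $f(i,h)=1$ if $h$ is correct on $z_i$, and $f(i,h)=0$ otherwise.
An instance with $N=3$ and $K=4$ is
\begin{equation}
f=\begin{bmatrix}0&1&1&1\\1&0&1&1\\1&1&0&1\end{bmatrix}.
\end{equation}
Ordinary training must find the last column.
Committee training may return the first three columns, since no two of them have a zero in the same row.
In general, three voters fit the data exactly when no two of them share a mistake.

The direct approach separates the mistakes one voter at a time.
Read $s$ random examples.
With high probability, every classifier that fits them makes $O(N\log K/s)$ mistakes, all of which can be located with $O(N\sqrt{\log K/s})$ queries.
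Require each new voter to fit the random examples and the mistakes of the earlier voters.
The best choice of $s$ gives
\begin{equation}
\label{eq:baseline}
O\big(N^{2/3}\log^{1/3}K\big)
\end{equation}
queries.

To do better, we avoid locating the mistakes of any voter.
Let $V$ be the version space of the examples read so far.
Suppose for simplicity that there are $m$ difficult examples, each misclassified by a fraction $p$ of $V$, and that the mistakes are spread evenly over $V$.
Two random members of $V$ share $mp^2$ mistakes on average.

If $mp^2\ll1$, three random members of $V$ fit the data.
Each may still make nearly $\sqrt m$ mistakes, whose positions we do not know.

If $mp^2\gtrsim1$, we read about $1/p$ random difficult examples, which eliminates a constant fraction of $V$.
A difficult example can be recognized from its value, so it can be sampled with $O(\sqrt{N/m})$ queries.
The cost of this step is of order
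\begin{equation}
\frac1p\sqrt{\frac Nm}=\sqrt{\frac{N}{mp^2}}\lesssim\sqrt N .
\end{equation}
The version space can shrink in this way only $O(\log K)$ times.

The two cases meet because the same power of $p$ governs shared mistakes and the cost of amplitude amplification.
For one voter, the first case would require $mp\ll1$, and the range $1/m\ll p\ll1/\sqrt m$ would be covered by neither case.

\section{Quantum committee training: more detailed proof}
\label{sec:detail}

For a nonempty set $V\subseteq\mathcal H$, define
\begin{align}
p_V(z)&=\frac{|\{h\in V:z\in E_h\}|}{|V|},\\
\omega(V)&=\E_{z\sim\mu}\,p_V(z)^2 .
\end{align}
The function $p_V$ is known without any query.
The number $\omega(V)$ is the probability that two random members of $V$ both err on a random example.
It is known as the joint error or tandem loss in the analysis of majority votes~\cite{lacasse,masegosa}.
Selecting examples according to the votes of the version space goes back to query by committee~\cite{qbc}, and halving the version space by Grover search is discussed in Ref.~\cite{ssg}.
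Algorithm~\ref{al:thin} treats all scales of $p_V$ and gives each the same query budget.

\begin{algorithm}[H]
\begin{algorithmic}
\Require{$V\subseteq\mathcal H$, $0<\eta\le1/2$, $0<\beta<1$}
\Function{Thin}{$V,\eta,\beta$}
\State $\Lambda\gets\lceil\log(2/\eta)\rceil$
\State $J\gets\lceil128\kappa\sqrt\Lambda/\eta\rceil$
\State $T\gets\big\lceil(\lceil2\log(K/\eta)\rceil+2)/\beta\big\rceil$
\State Choose $t$ uniformly from $[T]$
\For{$t$ rounds}
\For{$\ell\in[\Lambda]$}
\State $A_\ell\gets\{z:2^{-\ell-1}<p_V(z)\le2^{-\ell}\}$
\State Repeat $\textsc{Sample}(A_\ell)$ for $J$ queries in all
\EndFor
\State $V\gets\{h\in V:h\text{ fits all the samples}\}$
\EndFor
\State Return $V$
\EndFunction
\end{algorithmic}
\caption{Thinning the version space.}
\label{al:thin}
\end{algorithm}

\begin{lemma}
\label{lem:thin}
Suppose that $V$ contains a classifier $h^\star$ with $\mu(E_{h^\star})=0$.
Algorithm~\ref{al:thin} makes
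\begin{equation}
O\big(\beta^{-1}\eta^{-1}\log(K/\eta)\log^{3/2}(1/\eta)\big)
\end{equation}
queries and returns a subset $V'\subseteq V$ containing $h^\star$.
With probability at least $1-\beta$, this subset satisfies $\omega(V')\le\eta^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:thin}.
\end{proof}

\begin{lemma}
\label{lem:three}
Suppose that $\mu(E_{h^\star})=0$ for some $h^\star\in\mathcal H$, and let $0<\epsilon\le1/2$.
With
\begin{equation}
O\big(\epsilon^{-1/2}\log(K/\epsilon)\log^{3/2}(1/\epsilon)\big)
\end{equation}
queries one can find three voters whose majority has error less than $\epsilon$ under $\mu$, with probability at least $4/5$.
In particular, Problem~\ref{pro:committee} with three voters can be solved with $O(\sqrt N\log(NK)\log^{3/2}N)$ queries.
\end{lemma}
\begin{proof}
Let $V=\textsc{Thin}(\mathcal H,\sqrt{\epsilon/30},1/10)$, and draw three voters independently and uniformly from $V$.
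Their majority errs on $z$ with probability at most $3p_V(z)^2$.
If $\omega(V)\le\epsilon/30$, the expected error is at most $\epsilon/10$, so the error reaches $\epsilon$ with probability at most $1/10$.
For the last claim, let $\mu$ be uniform over the data and take $\epsilon=1/N$.
An error below $1/N$ is then zero.
\end{proof}

The first statement is a PAC learning result in the model of Ref.~\cite{ssg}, where $\Omega(d/\sqrt\epsilon)$ queries are shown to be necessary for VC dimension $d$ and a small constant failure probability.
Our failure probability can be made any constant by rescaling $\eta$ and $\beta$.
When $\log K=O(d)$, three voters are thus optimal among all quantum learners, up to powers of $\log(1/\epsilon)$.

A larger committee tolerates some shared mistakes, so the thinning can stop earlier.

\begin{lemma}
\label{lem:many}
For $r\ge3$, Problem~\ref{pro:committee} can be solved with
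\begin{equation}
\label{eq:many}
O\big(r^2\sqrt N\,(\log NK)^{r/(2r-2)}\log^{3/2}N\big)
\end{equation}
queries.
\end{lemma}
\begin{proof}
Put
\begin{equation}
B=(\log NK)^{\frac{r-2}{2r-2}},\qquad
\theta=\tfrac14(160B^2)^{-\frac1{r-2}} .
\end{equation}
If $B>\sqrt N/2$, the bound allows us to read all the data.
Otherwise, start from $V=\mathcal H$ and do the following for $t=1,\ldots,2r-1$.
Compute $V_t=\textsc{Thin}(V,B/\sqrt N,1/(20r))$ and write $p_t=p_{V_t}$.
Find all examples $z_i$ with $p_t(z_i)>\theta$, and let the new $V$ consist of the members of $V_t$ that fit them.

If the thinning succeeds, then $\sum_ip_t(z_i)^2\le B^2$, so at most $B^2/\theta^2$ positions have to be found.
While $j$ of them remain, the next costs at most $\kappa\sqrt{N/j}$ expected queries.
A total budget of $40r\kappa\sqrt NB/\theta$ queries therefore suffices except with probability $1/(20r)$.
All stages succeed with probability at least $4/5$.
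Both $B/\theta$ and $\log(NK)/B$ are $O((\log NK)^{r/(2r-2)})$, which gives Eq.~(\ref{eq:many}).

After the last stage, draw one voter uniformly from each $V_t$, independently.
Fix $t_1<\cdots<t_r$.
If $p_{t_r}(z_i)>0$, then $z_i$ was not found at an earlier stage, so $p_{t_j}(z_i)\le\theta$ for all $j<r$.
By the Cauchy--Schwarz inequality, the expected number of mistakes common to these $r$ voters is
\begin{align}
\sum_i\prod_{j=1}^rp_{t_j}(z_i)
&\le\theta^{r-2}\sum_ip_{t_{r-1}}(z_i)p_{t_r}(z_i)\nonumber\\
&\le\theta^{r-2}B^2 .
\end{align}
There are fewer than $4^r$ choices of $r$ voters, and $4^r\theta^{r-2}B^2=1/10$.
The total failure probability is below $1/3$.
\end{proof}

\section{Optimality}
\label{sec:optimality}

We first show that the vote is necessary, and then that three voters cannot be trained faster in general.

\subsection{One network}

A \textit{two-neuron network} has two hidden perceptrons and an output perceptron that reads their two signs.
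All its weights may be arbitrary real numbers.
We say that the data have margin $\gamma$ if $\|\bm x_i\|\le1$ and they are fitted by such a network in which both hidden units satisfy $\|(\bm w,w_0)\|\le1$ and $|\bm w\cdot\bm x_i+w_0|\ge\gamma$ for all $i$.

\begin{lemma}
\label{lem:one}
Training a single two-neuron network with inputs in $\mathbb R^2$ requires $\Omega(N)$ queries.
With unrestricted input dimension and margin $\gamma$ below an absolute constant, the query complexity is of order $\min\{N,2^{\Theta(1/\gamma^2)}\sqrt N\}$.
\end{lemma}
\begin{proof}
An \textit{obstruction of size $R$} consists of examples $\xi_c$, $c\in[R]$, and a nonempty set $F$ of at most $3R$ further examples, such that no network fits all of them, while for each $c$ some network fits all except $\xi_c$.
This is a variant of the hollow stars of Ref.~\cite{bhmz}.

We claim that an obstruction forces $\Omega(\sqrt{NR})$ queries if $N\ge5R$ and $R$ exceeds an absolute constant.
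The argument is the one for surjectivity~\cite{bm}.
Put $F$ in the first positions of the data, put each $\xi_c$ in at most one further position, and fill the rest with a fixed member of $F$.
A training algorithm, followed by a Grover search for a mistake, distinguishes data containing every $\xi_c$ from data missing exactly one.
Call two such data sets partners if they differ in one position.
Then $m_0=R$, $m_1\ge N/5$ and $l=1$.
The adversary bound gives $\Omega(\sqrt{NR})-O(\sqrt N)$ queries, as claimed.

A perceptron on two bits computes a constant, a literal, or the AND or OR of two literals.
Hence either the negative region of the network is convex, or the positive region is an intersection $H_1\cap H_2$ of two half-spaces.
The first possibility is excluded when some positive example is a convex combination of negative ones.

In the plane, let $F$ consist of the origin, labeled $+1$, and the $2R$ unit vectors at angles $\pi/2+\pi(t+1/2)/R$, $t\in[2R]$, labeled $-1$.
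Let $\bm n_c$ be the unit vector at angle $\pi c/R$, let $\rho=\sin(\pi/(2R))$, and put $\xi_c=(\rho\,\bm n_c,+1)$.
The strip $|\bm n_c\cdot\bm x|\le\rho\cos(\pi/R)$ fits everything except $\xi_c$.

Conversely, suppose that $H_1\cap H_2$ fits $F$.
The complement of each $H_j$ is convex and misses the origin, so it contains no two opposite unit vectors.
The two complements cover all $2R$ negative examples, so each contains exactly $R$ consecutive ones.
For some $c\in[R]$, the first and last vectors of one of these two runs have midpoint $\rho\,\bm n_c$.
Thus $\xi_c$ is misclassified, and we have an obstruction.
Taking $R=\lfloor N/5\rfloor$ proves the first statement.
The second is proved in Appendix~\ref{app:margin}.
\end{proof}

The planar instances use $|X|=O(N)$ possible inputs, so $K=N^{O(1)}$.
By Lemma~\ref{lem:three}, three networks of the same architecture can be trained on them with $O(\sqrt N\log^{5/2}N)$ queries.

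\subsection{Three voters}

\begin{lemma}
\label{lem:lower}
Fix $0<\alpha<1/8$.
For all sufficiently large $N$ and all $K$ with $\log^3N\le\log K\le N^\alpha$, there is a model class of size at most $K$ for which training three voters requires $\Omega(\sqrt N\log K/\log^2N)$ queries.
\end{lemma}

We group the examples into about $N$ sites.
Each classifier can err only on its own set of about $\sqrt N$ sites, and any two of these sets intersect, as in a probabilistic quorum system~\cite{quorum}.
Two voters share a mistake unless their common sites belong to the set of $h^\star$.
We conceal that set by making the data on it look random until about $\log K$ of its sites have been examined.

\begin{proof}
\textit{Parameters.}
Fix an integer $k\ge2$ with $4\alpha+2^{1-k}<1/2$, and put $s=2k+1$ and $\lambda=2s+2$.
Let $q$ be a power of two with $N\le q<2N$.
Let $D$ be the largest integer with $N^5q^{4Dks}\le K$, and set
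\begin{equation}
n=\Big\lfloor\frac{N}{2\lambda\ln N}\Big\rfloor,\quad
\delta=\sqrt{\frac{11\ln N}{n}},\quad
Q=\Big\lfloor\frac{D}{12\delta}\Big\rfloor .
\end{equation}
Then $D=\Theta(\log K/\log N)$ and $Q=\Theta(\sqrt N\log K/\log^2N)$.
For large $N$,
\begin{equation}
\label{eq:sizes}
4\log N\le D\le N^\alpha,\quad 2Q\le N,\quad \frac{32Q^2}{n}\le D^2 .
\end{equation}
We show that $Q$ queries are insufficient.

\textit{The sets.}
Call the elements of $[n]$ \textit{sites}.
There is a list $\mathcal L$ of $N^5$ sets of sites with the following properties.
\begin{enumerate}
\item[(i)] Any two sets in $\mathcal L$, equal or not, intersect.
\item[(ii)] Each site lies in at most a fraction $2\delta$ of the sets.
\item[(iii)] For each $A\subseteq[n]$ with $|A|\le2Q$, at most a fraction $N^{-3}$ of the sets $L$ have $|L\cap A|\ge D$.
\end{enumerate}
To see this, put each site into each set independently with probability $\delta$.
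Property (i) fails with probability at most $N^{10}e^{-\delta^2n}=1/N$, and (ii) with probability at most $ne^{-\delta N^5/3}$.
For (iii), recall that a binomial variable of mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$.
For a fixed $A$, one set has $|L\cap A|\ge D$ with probability at most $2^{-D}\le N^{-4}$.
The number of such sets therefore reaches $N^2$ with probability at most $2^{-N^2}$, and there are at most $2^n$ choices of $A$.

\textit{The class.}
Let $Y=[n]\times[\lambda]$, and call $(P,\sigma)\in Y$ a \textit{cell} of the site $P$.
Identify $[n]$ and $[\lambda]$ with subsets of the field $\mathbb F_q$, and let $\Sigma=\mathbb F_q^s$.
Consider the $q^{4Dks}$ polynomials
\begin{equation}
\label{eq:poly}
g(P,\sigma)=\sum_{j\in[2D]}\sum_{j'\in[2k]}g_{jj'}P^j\sigma^{j'},\qquad g_{jj'}\in\Sigma .
\end{equation}
For a fixed $P$, the vectors $g(P,\sigma)$ span at most $2k<s$ dimensions.
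Choose a nonzero $\nu_{g,P}\in\Sigma$ with $\nu_{g,P}\cdot g(P,\sigma)=0$ for all $\sigma$.
The input set is $X=Y\times\Sigma$.
For every $L\in\mathcal L$ and every $g$, the class contains
\begin{equation}
h_{L,g}(P,\sigma,v)=
\begin{cases}
-1,&P\in L\text{ and }\nu_{g,P}\cdot v\ne0,\\
+1,&\text{otherwise}.
\end{cases}
\end{equation}
There are at most $K$ such classifiers.

\textit{The data.}
Draw cells $u_0,\ldots,u_{N-1}$ independently and uniformly from $Y$.
Given a table $a:Y\to\Sigma$, let example $i$ have input $(u_i,a(u_i))$ and label $+1$.
For $L\in\mathcal L$, define a distribution $\pi_L$ on tables as follows.
Draw a uniform $g$, set $a=g$ on the cells of the sites in $L$, and fill the other cells independently and uniformly.
The classifier $h_{L,g}$ then fits the data, so the promise holds.

Except with probability $O(1/N)$, two events occur.
First, every cell appears among the $u_i$, since $n\lambda e^{-N/(n\lambda)}\le1/N$.
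Second, for every $P\notin L$ and all nonzero $\nu,\nu'\in\Sigma$, there is a $\sigma$ for which $\nu\cdot a(P,\sigma)$ and $\nu'\cdot a(P,\sigma)$ are both nonzero.
Indeed, this fails with probability at most $nq^{2s}(2/q)^\lambda=O(1/N)$.

When both events occur, $h_{L_1,g_1}$ and $h_{L_2,g_2}$ share a mistake on the data at every site of $(L_1\cap L_2)\setminus L$.
Two voters of a successful committee must therefore satisfy $L_1\cap L_2\subseteq L$.
By (i), the intersection is nonempty.
A training algorithm thus yields a site of $L$ with probability at least $2/3-o(1)$, for every $L$.
Lemma~\ref{lem:hidden} below shows that this is impossible with $Q$ queries.
\end{proof}

\begin{lemma}
\label{lem:hidden}
Let $L$ be uniform in $\mathcal L$, and let the data be drawn as above with $a\sim\pi_L$.
An algorithm making at most $Q$ queries outputs a site of $L$ with probability $o(1)$.
\end{lemma}
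\begin{proof}
See Appendix~\ref{app:hidden}.
\end{proof}

The following theorem collects our results.

\begin{theorem}
\label{thm:main}
Problem~\ref{pro:committee} has the following quantum query complexities.
\begin{enumerate}
\item[(a)] For every model class, three voters can be trained with $O(\sqrt N\log(NK)\log^{3/2}N)$ queries.
For fixed $0<\alpha<1/8$ and $\log K\le N^\alpha$, the worst-case complexity over classes of size at most $K$ is $\tilde\Theta(\sqrt N\log K)$.
\item[(b)] One voter requires $\Omega(N)$ queries, already for two-neuron networks with $K=N^{O(1)}$.
\item[(c)] Five voters can be trained with $\tilde O(\sqrt N\log^{3/4}K)$ queries.
For $\log K\le N/2$, a committee of $O(\log\log NK)$ voters can be trained with $\tilde O(\sqrt{N\log K})$ queries, and $\Omega(\sqrt{N\log K})$ queries are necessary in the worst case whatever the form of the output classifier.
\end{enumerate}
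\end{theorem}
\begin{proof}
Part (b) is Lemma~\ref{lem:one}.
The upper bounds in (c) are Lemma~\ref{lem:many} with $r=3$ and $r=\lceil\log\log NK\rceil+2$.

The lower bound in (c) is standard.
Let $\mathcal H$ contain all labelings of $d=\lfloor\log K\rfloor$ points, with one further dummy point that is always positive.
Hide each of the $d$ labeled points in its own block of $m=\lfloor N/d\rfloor$ positions, and fill the other positions with the dummy.
Any classifier that fits the data reveals the parity of the labels.
Call two data sets partners if one arises from the other by moving one point to a new position in its block and flipping its label.
Then $m_0=m_1=d(m-1)$ and $l=m-1$, which gives $\Omega(\sqrt{Nd})$.

Part (a) follows from Lemmas~\ref{lem:three} and~\ref{lem:lower} when $\log K\ge\log^3N$.
For smaller $K$, the lower bound in (c) is already within a power of $\log N$ of the upper bound.
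\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have answered, for query complexity, the question raised in Ref.~\cite{lsb} of extending the quadratic speedup from perceptrons to neural networks.
If the architecture is held fixed, the speedup is lost at two hidden neurons.
If three copies of the architecture may vote, it holds for every architecture that can fit the data, at a cost proportional to the number of bits in the weights.
No method that applies to all model classes has a better dependence on that number in the range of Theorem~\ref{thm:main}(a), apart from powers of $\log N$.

Several questions remain open.
The class in Lemma~\ref{lem:lower} is built for the purpose, and particular architectures may be easier.
Equation~(\ref{eq:baseline}) shows that the linear dependence on $\log K$ must end by $\log K\approx N^{1/4}$, whereas our lower bound stops at $N^{1/8}$.
We do not know whether Lemma~\ref{lem:many} is tight for five voters, or whether the VC dimension can replace $\log K$.
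Finally, Algorithm~\ref{al:thin} evaluates $p_V$, which is a counting problem over the class.
This takes no queries, but it may take time exponential in the number of weights, and finding architectures for which it can be done efficiently is a separate problem.

\appendix

\section{Proof of Lemma~\ref{lem:thin}}
\label{app:thin}

The algorithm makes at most $T\Lambda J$ queries, which is the stated bound.
It never removes $h^\star$, since every sample lies in the support of $\mu$.
We use the potential
\begin{equation}
\Phi(V)=|V|^2\omega(V)=\sum_{h,h'\in V}\mu(E_h\cap E_{h'}),
\end{equation}
which cannot increase when classifiers are removed.

Consider one round, taking $V$ to $V^+$, and suppose that $\omega=\omega(V)>\eta^2$.
We claim that
\begin{equation}
\label{eq:halve}
\E\,\Phi(V^+)\le\tfrac12\Phi(V).
\end{equation}
Write $p=p_V$ and $p^+=p_{V^+}|V^+|/|V|$.
Then $p^+\le p$ pointwise, and $\Phi(V^+)=|V|^2\sum_z\mu(z)p^+(z)^2$.
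Outside the sets $A_\ell$ we have $p\le\eta/2$, so these examples contribute at most $\eta^2/4$ to the sum.

Fix a level with $\mu_\ell=\mu(A_\ell)>0$.
Let $\omega_\ell$ and $\omega_\ell^+$ be the sums of $\mu p^2$ and $\mu(p^+)^2$ over $A_\ell$.
The definition of $A_\ell$ gives
\begin{equation}
\label{eq:level}
2^{-\ell}\sqrt{\mu_\ell}\le2\sqrt{\omega_\ell}.
\end{equation}
Imagine that the sampling at this level continues past its budget, and consider its first $m=\lfloor J\sqrt{\mu_\ell}/(8\kappa)\rfloor$ outputs.
They are independent draws from $\mu(\cdot\,|A_\ell)$, and their expected total cost is at most $J/8$.
Their cost therefore exceeds $J$ with probability at most $1/8$, in which case we use $\omega^+_\ell\le\omega_\ell$.

Otherwise every member of $V^+$ fits these $m$ outputs.
With $\tau_h=\mu(E_h|A_\ell)$, we have
\begin{equation}
\omega_\ell^+\le2^{-\ell}\sum_{z\in A_\ell}\mu(z)p^+(z)
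=\frac{2^{-\ell}\mu_\ell}{|V|}\sum_{h\in V^+}\tau_h .
\end{equation}
The unconditional probability that $h$ fits the $m$ outputs is $(1-\tau_h)^m$, and $\tau(1-\tau)^m\le1/(m+1)$ for $0\le\tau\le1$.
Combining the two cases and using Eq.~(\ref{eq:level}), we obtain
\begin{equation}
\E\,\omega_\ell^+\le\frac{\omega_\ell}8+\frac{2^{-\ell}\mu_\ell}{m+1}
\le\frac{\omega_\ell}8+\frac{16\kappa}{J}\sqrt{\omega_\ell}.
\end{equation}
Since $\sum_\ell\sqrt{\omega_\ell}\le\sqrt{\Lambda\omega}$, summing over the levels gives
\begin{equation}
\frac{\E\,\Phi(V^+)}{|V|^2}\le\frac{\eta^2}4+\frac\omega8+\frac{\eta\sqrt\omega}8\le\frac\omega2,
\end{equation}
which proves Eq.~(\ref{eq:halve}).

Now let the rounds continue indefinitely, producing $V_0\supseteq V_1\supseteq\cdots$.
Call $t$ \textit{bad} if $\omega(V_t)>\eta^2$, and let $b_t$ count the bad indices below $t$.
By Eq.~(\ref{eq:halve}), $2^{b_t}\Phi(V_t)$ is a nonnegative supermartingale, and its initial value is at most $K^2$.
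If there are more than $j$ bad indices, its value at the $(j+1)$th exceeds $2^j\eta^2$, because $|V_t|\ge1$.
By the maximal inequality, this has probability at most $2^{-j}K^2/\eta^2$.
The expected number of bad indices is therefore at most
\begin{equation}
\sum_{j\ge0}\min\{1,2^{-j}K^2/\eta^2\}\le\lceil2\log(K/\eta)\rceil+2\le\beta T .
\end{equation}
A uniformly chosen $t\in[T]$ is thus bad with probability at most $\beta$.

\section{Proof of Lemma~\ref{lem:hidden}}
\label{app:hidden}

We use Zhandry's method of recording queries~\cite{zhandry}, with a count of multiple collisions in the spirit of Ref.~\cite{lz}.
The recording is done for the uniform distribution $\pi_0$ on tables, which does not depend on $L$.
We then transfer the estimates to $\pi_L$, whose entries are not independent.

\subsection{Footprints}

We may assume that the algorithm is unitary until its final measurement and makes exactly $Q$ queries.
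After Hadamard gates on the answer register, a query multiplies $\ket{i,\zeta}$ by $(-1)^{\zeta\cdot z_i}$.

Store each $u_i$ in an additional register with basis $Y\cup\{\perp\}$, initially in the uniform superposition $\ket{+}$ over $Y$.
For a fixed table $a$, a query is a diagonal operator $\Delta$ whose phase depends only on $\zeta$, $u_i$ and $a(u_i)$.
We set the phase to $1$ if $u_i=\perp$.
The reflection
\begin{equation}
S=I-\ket e\!\bra e,\qquad\ket e=\ket\perp-\ket+,
\end{equation}
exchanges $\ket\perp$ and $\ket+$.
Change basis by $S$ in every additional register, which does not affect the output probabilities.
These registers now start in $\ket\perp$, and a query becomes $\hat S\Delta\hat S$, where $\hat S$ applies $S$ to the register selected by $i$.

Regard the state as a vector-valued function $\psi(a)$ of the table.
This function does not depend on $L$.
For any such function $\phi$, write
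\begin{equation}
\|\phi\|_0^2=\E_{a\sim\pi_0}\|\phi(a)\|^2,\quad
\|\phi\|_L^2=\E_{a\sim\pi_L}\|\phi(a)\|^2 .
\end{equation}
Every step is unitary for each fixed $a$, so it preserves both quantities.

An orthonormal basis for $\|\cdot\|_0$ consists of the functions $\chi(a)\ket u\ket v$, where $\chi$ is an additive character of $\Sigma^Y$, $u\in(Y\cup\{\perp\})^N$, and $\ket v$ is a basis state of the algorithm.
The support of $\chi$ is the set of cells on whose entries it depends.
Define the \textit{footprint} of the basis function to be
\begin{equation}
U=\operatorname{supp}\chi\;\cup\;\{u_i:u_i\ne\perp\}\subseteq Y .
\end{equation}
The operator $\Delta$ can change $\chi$ only at the cell $u_i$, which belongs to $U$ in any case.
Thus $\Delta$ preserves the subspace of each footprint, and so do the gates of the algorithm.
Only the $2Q$ applications of $\hat S$ change footprints, and each adds at most one cell.
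The initial footprint is empty, so all footprints that occur have size at most $2Q$.

A \textit{block} is obtained by fixing $\chi$, the state $\ket v$ with its index $i$, and all $u_{i'}$ with $i'\ne i$.
The blocks are mutually orthogonal, and $\hat S$ acts on each as $S$.
Let $U_0$ be the footprint of the member of the block with $u_i=\perp$.
The other members have footprints $U_0\cup\{u_i\}$.
For $G\subseteq Y$, let $\Pi_G$ project onto $u_i\in G$.
Since $\|e\|^2=2$,
\begin{equation}
\label{eq:comm}
\big\|[\Pi_G,S]\big\|\le2\|e\|\,\|\Pi_Ge\|=\sqrt{\frac{8|G|}{n\lambda}} .
\end{equation}

\subsection{Sites with many recorded cells}

For $j\ge1$, let $c_j(U)$ count the sites having at least $j$ cells in $U$.
Treat $c_j$ as a diagonal observable, with expectation $\langle c_j\rangle$ taken in the inner product of $\|\cdot\|_0$.
Let $C_j$ be the largest value of $\langle c_j\rangle$ during the algorithm.
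Clearly $C_1\le2Q\le N$.

On a block, $c_{j+1}=c_{j+1}(U_0)+\Pi_G$, where $G$ consists of the cells outside $U_0$ whose site has exactly $j$ cells in $U_0$.
Hence $|G|\le\lambda c_j(U_0)$.
If $\phi$ is the component of the state in this block, applying $S$ changes its contribution to $\langle c_{j+1}\rangle$ by
\begin{equation}
\big\langle S\phi,[\Pi_G,S]\phi\big\rangle\le\|\phi\|_0^2\sqrt{8c_j(U_0)/n}.
\end{equation}
We have $c_j(U_0)\le c_j(U)$ throughout the block.
Summing over blocks and using concavity of the square root, we find that one application of $\hat S$ raises $\langle c_{j+1}\rangle$ by at most $\sqrt{8C_j/n}$.
By Eq.~(\ref{eq:sizes}), $C_{j+1}\le2Q\sqrt{8C_j/n}\le D\sqrt{C_j}$.
Induction gives
\begin{equation}
\label{eq:Ck}
C_k\le D^2N^{2^{1-k}} .
\end{equation}

\subsection{Transfer to the hidden set}

Call a set of cells \textit{$L$-sparse} if it meets at most $D$ sites of $L$, each in at most $k$ cells.
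Subsets of $L$-sparse sets are $L$-sparse.
If all characters occurring in $\phi$ have $L$-sparse support, then
\begin{equation}
\label{eq:transfer}
\|\phi\|_L=\|\phi\|_0 .
\end{equation}
Indeed, each term in the expansion of $\|\phi(a)\|^2$ involves two characters, and so depends on at most $2D$ sites of $L$ and at most $2k$ cells of each.
By polynomial interpolation, the vectors $\sum_jg_{jj'}P^j$, for these sites $P$ and all $j'\in[2k]$, are independent and uniform.
A second interpolation, in $\sigma$, shows that the values of Eq.~(\ref{eq:poly}) at the cells in question are independent and uniform.
Each term therefore has the same expectation under $\pi_L$ and $\pi_0$.

Let $\Pi^L$ project onto the basis functions with $L$-sparse footprint.
It commutes with every step except $\hat S$.
On a block whose $U_0$ is not $L$-sparse, $\Pi^L=0$.
On any other block, $\Pi^L=I-\Pi_G$, where $G$ is the set of cells whose addition to $U_0$ destroys sparsity.
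Since $\operatorname{supp}\chi\subseteq U_0$, Eq.~(\ref{eq:transfer}) applies to every vector of the form $[\Pi^L,\hat S]\phi$.

If an $L$-sparse $U_0$ meets fewer than $D$ sites of $L$, then $G$ is contained in the sites of $L$ that already have $k$ cells in $U_0$.
Set $G=\emptyset$ on the blocks where $\Pi^L=0$.
Properties (ii) and (iii) give, for every block with $|U_0|\le2Q$,
\begin{equation}
\E_L\frac{|G|}{n\lambda}\le N^{-3}+\frac{2\delta\,c_k(U_0)}{n}.
\end{equation}
Let $\psi_t$ be the state just before the $t$th application of $\hat S$.
As $\psi_t$ does not depend on $L$, Eq.~(\ref{eq:comm}) yields
\begin{equation}
\E_L\big\|[\Pi^L,\hat S]\psi_t\big\|_0^2\le8\big(N^{-3}+2\delta C_k/n\big).
\end{equation}
Put $\varepsilon_L=\sum_{t=1}^{2Q}\|[\Pi^L,\hat S]\psi_t\|_0$.
By the Cauchy--Schwarz inequality and Eqs.~(\ref{eq:sizes}) and~(\ref{eq:Ck}),
\begin{align}
\E_L\varepsilon_L^2&\le32Q^2\big(N^{-3}+2\delta C_k/n\big)\nonumber\\
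&\le8/N+2\delta N^{4\alpha+2^{1-k}}=o(1),
\end{align}
where the last step uses $\delta=O(\log N/\sqrt N)$ and the choice of $k$.

Initially $(I-\Pi^L)\psi=0$, and
\begin{equation}
(I-\Pi^L)\hat S\psi_t=\hat S(I-\Pi^L)\psi_t-[\Pi^L,\hat S]\psi_t .
\end{equation}
By the triangle inequality and Eq.~(\ref{eq:transfer}), the final state $\psi$ therefore satisfies both $\|(I-\Pi^L)\psi\|_0\le\varepsilon_L$ and $\|(I-\Pi^L)\psi\|_L\le\varepsilon_L$.

Let $\Gamma_L$ project onto the states of the algorithm whose output is a site of $L$.
It does not change characters, so Eq.~(\ref{eq:transfer}) applies to $\Gamma_L\Pi^L\psi$, and
\begin{align}
\|\Gamma_L\psi\|_L&\le\|\Gamma_L\Pi^L\psi\|_0+\varepsilon_L\nonumber\\
&\le\|\Gamma_L\psi\|_0+2\varepsilon_L .
\end{align}
Under $\pi_0$ the output is independent of $L$, so (ii) gives $\E_L\|\Gamma_L\psi\|_0^2\le2\delta$.
The success probability is thus
\begin{equation}
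\E_L\|\Gamma_L\psi\|_L^2\le4\delta+8\,\E_L\varepsilon_L^2=o(1).
\end{equation}

\section{Two-neuron networks with a margin}
\label{app:margin}

Here we prove the second statement of Lemma~\ref{lem:one}.

\textit{Upper bound.}
Try each of the at most $16$ output gates, and start with both hidden units equal to zero.
Use Grover search to find a misclassified example, and stop if there is none.
If the output gate is the right one, some hidden unit has the wrong sign on this example.
Branch on which unit it is, and apply the perceptron update toward the opposite sign.
Along the correct branch, each unit is updated at most $2/\gamma^2$ times~\cite{novikoff}, since $\|(\bm x_i,1)\|^2\le2$.
A binary tree of depth $\lfloor4/\gamma^2\rfloor$ therefore contains a network that fits the data.
Repeating each search $O(1/\gamma^2)$ times makes all searches correct with probability at least $2/3$, at a total cost of $2^{O(1/\gamma^2)}\sqrt N$.
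Alternatively, one can read all $N$ examples.

\textit{Lower bound.}
We combine the set-splitting idea of Blum and Rivest~\cite{br} with an error-correcting code.
Let $m$ be a positive multiple of three.
The Gilbert--Varshamov bound gives a code $\mathcal C\subseteq\{0,1\}^m$ of size $2^{2m/3}$ and distance at least $m/20$.
Work in dimension $M=4m+1$, with basis vectors $\bm e_*$ and $\bm e_{t,j}$ for $t\in[2m]$ and $j\in\{0,1\}$.

The set $F$ contains all basis vectors, labeled $-1$.
It also contains the following points, labeled $+1$.
For each $t$, it contains $(\bm e_{t,0}+\bm e_{t,1})/2$.
For each of the two halves $I$ of $[2m]$ and each word $v\in\{0,1\}^I$ outside $\mathcal C$, fix a nearest codeword and a position $t_v$ where it differs from $v$, and include
\begin{equation}
\label{eq:noncode}
\frac13\Big(\bm e_*+\bm e_{t_v,v_{t_v}}+\frac1m\sum_{t\in I}\bm e_{t,v_t}\Big).
\end{equation}
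For each of the $R=2^{4m/3}$ words $c\in\mathcal C\times\mathcal C$, let $\xi_c$ be the positive example at
\begin{equation}
\frac12\Big(\bm e_*+\frac1{2m}\sum_{t\in[2m]}\bm e_{t,c_t}\Big).
\end{equation}
Note that $|F|\le6m+1+2^{m+1}\le3R$.

Suppose that $H_1\cap H_2$ fits all these examples.
Color each basis vector by the index of a half-space that excludes it, and call the color of $\bm e_*$ red and the other color blue.
No positive example can be a convex combination of vectors of one color.
Hence exactly one of $\bm e_{t,0},\bm e_{t,1}$ is red, say $\bm e_{t,c_t}$.
The points (\ref{eq:noncode}) force both halves of $c$ to be codewords.
But then $\xi_c$ is a combination of red vectors, which is a contradiction.

Now omit $\xi_c$, color $\bm e_*$ and all $\bm e_{t,c_t}$ red, and color the other basis vectors blue.
Every remaining positive example has red weight at least $1/3$.
It also has blue weight at least $1/120$.
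For the midpoints the blue weight is $1/2$, and for $\xi_{c'}$ with $c'\ne c$ it is at least $1/80$.
For the point (\ref{eq:noncode}) it is at least $1/3$ if the restriction of $c$ to $I$ is the chosen nearest codeword.
Otherwise this restriction is at distance at least $m/40$ from $v$, which gives $1/120$.

Let $\bm w_1$ have entry $1/\sqrt M$ on the red coordinates and $-1/(240\sqrt M)$ on the blue ones, and define $\bm w_2$ with the colors exchanged.
The AND of these two units, with zero biases, fits everything except $\xi_c$, with margin $1/(240\sqrt M)$.
We thus have an obstruction of size $R$.

Take the largest admissible $m$ with $5R\le N$ and $240\sqrt M\le1/\gamma$.
Then $R\ge\min\{N/80,2^{\Omega(1/\gamma^2)}\}$, and the bound $\Omega(\sqrt{NR})$ completes the proof.
In particular, the speedup for one network disappears at a margin of order $1/\sqrt{\log N}$.

\section{Relation between the oracles}
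\label{app:oracle}

The oracle of Ref.~\cite{lsb} is $U_f\ket{i,h}=(-1)^{f(i,h)}\ket{i,h}$, and controlled calls are allowed.
It can be implemented with two calls to $U_{\rm data}$, so all our lower bounds apply to it.

For the converse, suppose that the inputs have $M$ coordinates of $b$ bits each.
Suppose also that $\mathcal H$ contains the constant classifier $+1$ and the tests $\operatorname{sgn}(x_t-\tau)$ for all coordinates $t$ and all $b$-bit values $\tau$, as a fully connected network of perceptrons with sufficiently precise weights does.
One call to $U_f$ then reveals $y_i$, and binary search reveals each coordinate of $\bm x_i$ with $b$ more calls.
Running this procedure reversibly implements $U_{\rm data}$ with $O(Mb)$ calls.
For such networks, three voters can therefore be trained with $\tilde O(Mb\sqrt N\log K)$ calls to $U_f$ alone.
Some assumption of this kind is needed, because for an unstructured matrix $f$ the case $N=1$ already requires a search among $K$ columns.

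\end{document}
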